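# Inequality Constrained Affine Kalman-Bucy Smoothing within a Factor 1+ε of the Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Inequality constraints carry information about the state of a dynamical system, but maximizing the likelihood can waste most of it. We construct a smoother that uses essentially all of this information. The model is affine and has Gaussian measurement noise. The constraints at each time point are affine or convex quadratic and define a bounded, strictly feasible set. Error means the total mean square error in the measured outputs.

For every such model, the worst case error of our smoother is at most $(1+\varepsilon)M+\varepsilon$, where $M$ is the best worst case error of any estimator. For fixed state dimension and $\varepsilon$, the operation count is quasi-polynomial in the size of the model and the range of the outputs. A simpler algorithm has a polynomial count and an error within a logarithmic factor of $M+1$. Both algorithms start from an approximate minimizer of the log barrier, after which their cost does not depend on the conditioning of the model. We also show that, up to a logarithmic factor, $M+1$ is determined by the number of disjoint time windows in which a feasible trajectory can be altered.

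*Key words:* Kalman smoother; inequality constraints; minimax estimation; log barrier; dynamic programming.

## 1 Introduction

We consider the state space model

$$x_k=g_k(x_{k-1})+\Gamma_kw_k\ ,\qquad z_k=h_k(x_k)+v_k \tag{1}$$

for $k=1,\dots,N$. Here $x_k\in\mathbf R^n$ is the state, $w_k\in\mathbf R^n$ is an unknown disturbance, and $z_k\in\mathbf R^m$ is the measurement. We set $x_0=0$, so that $w_1$ carries the initial state. The functions $g_k,h_k$ are known and affine. The matrices $\Gamma_k$ are known and may be singular. The vectors $v_k$ are independent, centered and Gaussian with known positive definite covariances. After rescaling $z_k$ and $h_k$, we may assume $v_k\sim\mathbf N(0,I)$.

Prior knowledge is expressed by

$$f_k(x_{k-1},w_k)\le 0\quad\text{for}\quad k=1,\dots,N \tag{2}$$

where each of the $\ell$ components of $f_k$ is affine or convex quadratic. This covers bounds on the states and on the disturbances. It also covers a bound on the energy $\sum_kw_k^{\mathrm T}Q_k^{-1}w_k$, by adding a state component whose increments dominate the terms of the sum.

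Constrained state estimates are usually computed by maximizing a likelihood; e.g., [1,23]. Bell, Burke and Pillonetto [2] do this over the whole time horizon, using an interior point method whose iterations cost $O(N)$ operations. They illustrate the benefit of the constraints by simulation. They also note that a Gaussian law for $\{w_k\}$ cannot be exactly right when the constraints hold [2, Remark 1]. This leaves two questions. How much accuracy can the constraints provide, and which computable smoother provides it?

To answer them we assume no law for $\{w_k\}$, and we judge a smoother by its largest mean square error over all feasible trajectories. The best possible value of this quantity is the minimax error $M$. Constrained likelihood maximization can miss $M$ by a factor of order $\sqrt N$; see [5,24] and Section 9.

Estimators that attain $M$ asymptotically, with the correct constant, are known for special sets such as ellipsoids [22] and $\ell_p$ balls [7]. A constant factor is available for orthosymmetric quadratically convex sets [8]. Logarithmic or polylogarithmic factors are available for symmetric polytopes [11], ellitopes [12], linear images of $\ell_1$ balls [24], and certain type-2 bodies and symmetric norm balls [20,21]. All of these sets are centrally symmetric, whereas the sets defined by (2) need not be.

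Neykov [19] attains $M$ up to a constant factor on every bounded convex set by a computationally intractable method, and asks for feasible general schemes. He later gives evidence that some structural assumption is necessary [20]. Numerical searches for least favorable priors do reach the correct constant, but they have been developed for low dimensional parameters; e.g., [13,16].

We show that the structure (1)-(2) is enough to reach the correct constant. Suppose that the feasible set is bounded and strictly feasible, and that error is measured in the outputs $h_k(x_k)$. Let $T$ bound the dimensions of the model, the diameter of the set of feasible outputs, and $1/\varepsilon$. After one interior point centering, which does not involve the measurements, we obtain the following two smoothers.

| Smoother | Worst case error | Operations |
|---|---|---|
| Algorithm 5 | $O(n\log T)\,(M+1)$ | $T^{O(n)}$ |
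| Algorithm 11 | $(1+\varepsilon)M+\varepsilon$ | $\exp[(n\varepsilon^{-1}\log T)^{O(1)}]$ |

Both bounds also have a local form, in which $M$ is replaced by the minimax error of a suitable neighborhood of the true output.

Section 2 states the problem. The Hessian of the log barrier is used to put the model in a stable form (Section 3), which is then replaced by a finite trellis (Section 4). Section 5 contains the polynomial time algorithm and an estimate of $M$ in terms of time windows. The minimax problem for one window is solved in Section 6, and Section 7 combines these solutions to prove the main result, Theorem 12. Sections 8 and 9 give examples.

## 2 The Minimax Problem

Let $W\subset\mathbf R^{nN}$ be the set of sequences $w=\{w_k\}$ that satisfy (2). We assume throughout that $W$ is bounded and that some $w$ satisfies all the inequalities strictly. The *output* of $w$ is $y=\{h_k(x_k)\}\in\mathbf R^{mN}$. The set $Y$ of feasible outputs is convex, and $D\ge1$ denotes a known bound on its diameter. Vector norms are Euclidean, and $\mathbf B(y,r)$ is the closed ball with center $y$ and radius $r$.

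Let $\xi$ be a standard Gaussian vector. For a possibly randomized estimator $\mu$ and a set $A$, define

$$\operatorname{Risk}_\sigma(\mu,y)=\mathbf E\|\mu(y+\sigma\xi)-y\|^2\ ,\qquad M_\sigma(A)=\inf_\mu\sup_{y\in A}\operatorname{Risk}_\sigma(\mu,y)$$

We omit the subscript when $\sigma=1$, which is the case in (1). The minimax error is $M(Y)$. Its local version is

$$M(y,r)=M(Y\cap\mathbf B(y,r))\le M(Y)$$

This is the best worst case error for an estimator that is told that the output lies in $\mathbf B(y,r)$. We allow $r=\infty$.

The log barrier for $W$ is

$$\varphi(w)=-\sum_{k=1}^N\sum_{i=1}^{\ell}\log[-f_k(x_{k-1},w_k)_i]$$

Our algorithms take as input a point $c$ at which the Newton decrement of $\varphi$ is at most $1/4$. From a strictly feasible $w^0$, the damped Newton method finds such a point in $O(1+\varphi(w^0)-\min\varphi)$ iterations [18, Section 4.1]. This centering is not included in our operation counts. An operation is a real arithmetic operation, comparison, rounding, square root, exponential, logarithm, or Gaussian draw.

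Let $y^c$ be the output of $c$. Given $0<\varepsilon\le1$, we fix

$$T=\max\{2,n,m,\ell,N,D,1/\varepsilon\}\ ,\quad\theta=\frac{\varepsilon}{20}\ ,\quad\delta=\frac{\theta}{16D^2}\ ,\quad\Omega=\mathbf B(y^c,2D)$$

All constants implied by $O(\cdot)$ are absolute.

**Lemma 1** *Let $\sigma\ge1$.*

*(a) Finite nonempty sets satisfy $M_\sigma(A_1\times\dots\times A_p)\ge\sum_jM_\sigma(A_j)$. If $A$ consists of two points at distance one, then $M(A)\ge1/7$.*

*(b) If $y\in Y$ and $r,r'>0$, then $M_\sigma(Y\cap\mathbf B(y,r'))\le\sigma^2(1+r'^2/r^2)M(y,r)$.*

*(c) If $\mu$ takes values in $\Omega$, then $\operatorname{Risk}_\sigma(\mu,\cdot)$ differs by at most $\theta$ at any two points of $\Omega$ that are at most $\delta$ apart. Hence $M_\sigma(A)\le M_\sigma(A')+\theta$ whenever $A,A'\subset\Omega$ and every point of $A$ is within $\delta$ of a point of $A'$.*

**Proof:** (a) On a finite set, the minimax risk equals the largest Bayes risk [9, Section 2.9]. The Bayes risk of a product prior is the sum of the Bayes risks of its factors, which gives the inequality.

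If $\|y-y'\|=1$, then $\|\mu-y\|^2+\|\mu-y'\|^2\ge1/2$. The average of the two risks is therefore at least one quarter of the integral of the smaller of the two Gaussian densities. This equals $\Phi(-1/2)/2>1/7$, where $\Phi$ is the standard normal distribution function.

(b) Let $A$ be convex and $t\ge1$. Since $A/\sigma$ lies in a translate of $A$, we have $M_\sigma(A)=\sigma^2M(A/\sigma)\le\sigma^2M(A)$. Since an estimator can add noise, $M(tA)=t^2M_{1/t}(A)\le t^2M(A)$. Finally, $Y\cap\mathbf B(y,tr)$ lies in the dilation of $Y\cap\mathbf B(y,r)$ about $y$ by the factor $t$. Take $t=\max(1,r'/r)$.

(c) The loss lies in $[0,16D^2]$, and it changes by at most $8D\delta$ when its target moves by $\delta$. The two laws of the data are within $\delta/2$ in total variation. The risks thus differ by at most $16D^2\delta=\theta$. For the second claim, project an estimator for $A'$ onto $\Omega$ and use it on $A$. □

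## 3 The Barrier Coordinates

A grid in the original state space is of little use, because the dynamics may amplify rounding errors exponentially and $W$ may be extremely thin. The barrier removes both difficulties.

Let $C$ be the Hessian of $\varphi$ at $c$, and let $\nu=5\ell N$. The function $\varphi$ is a self-concordant barrier with parameter $\ell N$. Hence $C$ is positive definite and

$$\{d:d^{\mathrm T}Cd\le1\}\ \subset\ W-c\ \subset\ \{d:d^{\mathrm T}Cd\le\nu^2\} \tag{3}$$

by [18, Sections 4.1-4.2]. The first inclusion is that of the Dikin ellipsoid. For the second, $W$ lies within distance $3\ell N$ of the minimizer of $\varphi$, in the Hessian norm at the minimizer. The norm defined by $C$ is at most $3/2$ times that norm, and in the norm defined by $C$ the minimizer is within $1/3$ of $c$.

**Lemma 2** *With $T^{O(1)}$ operations one can compute an affine bijection between $w$ and $s=\{s_k\}\in\mathbf R^{nN}$, matrices $A_k,B_k,H_k$, and inequalities defining convex sets $Z_k\subset\mathbf R^{2n}$, with the following properties. Let $u_0=0$ and*

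$$u_k=A_ku_{k-1}+B_ks_k \tag{4}$$

*(a) The state $x_k$ is an affine function of $u_k$, the disturbance $w_k$ is an affine function of $(u_{k-1},s_k)$, and $y_k=y^c_k+H_ku_k$.*

*(b) We have $w\in W$ if and only if $(u_{k-1},s_k)\in Z_k$ for all $k$. Each $Z_k$ contains the unit ball.*

*(c) The operator norms satisfy $\|A_k\|,\|B_k\|\le1$ and $\|H_k\|\le D$. If $w\in W$, then $\|u_k\|,\|s_k\|\le\nu$.*

**Proof:** Let $d=w-c$, and let $e_k$ be the corresponding change in $x_k$. Then $e_0=0$, and $e_k$ is linear in $(e_{k-1},d_k)$. Moreover,

$$d^{\mathrm T}Cd=\sum_k\psi_k(e_{k-1},d_k)$$

where each $\psi_k$ is a positive semi-definite quadratic form. Set $P_N=0$. For $k=N,\dots,1$, complete the square to obtain

$$\psi_k(e_{k-1},d_k)+e_k^{\mathrm T}P_ke_k=\|K_kd_k+L_ke_{k-1}\|^2+e_{k-1}^{\mathrm T}P_{k-1}e_{k-1}$$

and define $s_k=K_kd_k+L_ke_{k-1}$.

This step is possible with $K_k$ invertible. Indeed, take $d_j=0$ for $j<k$, take $d_k\ne0$, and choose the later $d_j$ so that $s_j=0$ for $j>k$. The left side then equals $d^{\mathrm T}Cd>0$, so it is positive definite in $d_k$. It follows that $d\mapsto s$ is a linear bijection and that $d^{\mathrm T}Cd=\|s\|^2$. By (3), every $s$ with $\|s\|\le1$ is feasible, and every feasible $s$ has $\|s\|\le\nu$.

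Eliminating $d_k$ gives a recursion $e_k=F_ke_{k-1}+G_ks_k$. We put it in input normal form, as in [6]. Set $S_0=0$, $S_1=G_1$, $A_1=0$ and $B_1=I$. For $k\ge2$, compute a factorization

$$[\,F_kS_{k-1}\ \ G_k\,]=S_k\,[\,A_k\ \ B_k\,]$$

in which the $n\times2n$ matrix $[A_k\ B_k]$ has orthonormal rows. Then $e_k=S_ku_k$, which proves (a). Define $Z_k$ by substituting the affine functions from (a) into (2).

By induction, the map $s\mapsto u_k$ has orthonormal rows for $k\ge1$. So does the map $s\mapsto(u_{k-1},s_k)$ for $k\ge2$. Such maps carry the unit ball onto the unit ball. Hence $Z_k$ contains the unit ball for $k\ge2$. The same is true of $Z_1$, whose inequalities do not involve $u_0$. Every unit vector occurs as $u_k$ for some feasible $s$, so $\|H_k\|\le D$. The remaining bounds are immediate. □

## 4 The Trellis Approximation

Dynamic programming over quantized states is an old approach to smoothing [14]. Lemma 2 makes a polynomial mesh size sufficient.

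Set $\eta=\delta/[N^{3/2}D(\nu+2)]$. Let $[\,\cdot\,]$ denote rounding to the lattice $(\eta/\sqrt n)\mathbf Z^n$, so that the rounding error is at most $\eta/2$. Let $\mathcal G$ be the set of lattice points of norm at most $\nu+1$. The *trellis* is the following layered graph.

- Layer $0$ is the single node $0$, called the source.
- Layers $1,\dots,N$ are copies of $\mathcal G$. Node $u$ in layer $k$ has output $y_k^c+H_ku$.
- For $k\le N$, node $u$ in layer $k-1$ is joined to node $u'$ in layer $k$ if some $s\in\mathcal G$ satisfies $(u,s)\in Z_k$ and $u'=[A_ku+B_ks]$. We label the edge with one such $s$.
- Layer $N+1$ is a single node without output, called the sink. It is joined to all of layer $N$.

A *path* runs from the source to the sink. We write $\tilde Y$ for the set of outputs of paths. The trellis has $V=T^{O(n)}$ nodes and is built in $T^{O(n)}$ operations.

**Lemma 3** *If a path has labels $\tilde s$, then $\tilde s/(1+N\eta)$ is feasible, and its output is within $\delta$ of the output of the path. Conversely, every $y\in Y$ is within $\delta$ of some $\tilde y\in\tilde Y$.*

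**Proof:** Let $\tilde u_k$ be the nodes of the path, and let $u_k$ solve (4) with input $\tilde s$. Since $\|A_k\|\le1$, we have $\|u_k-\tilde u_k\|\le k\eta$. The set $Z_k$ is convex and contains the unit ball, so $(u_{k-1},\tilde s_k)\in(1+N\eta)Z_k$. This proves feasibility. Also,

$$\|u_k/(1+N\eta)-\tilde u_k\|\le N\eta(\nu+2)$$

so the outputs differ by at most $\sqrt N\,D\,N\eta(\nu+2)=\delta$.

Conversely, let $s$ be feasible, with states $u_k$. Put $\tilde s_k=[(1-N\eta)s_k]$, $\tilde u_0=0$ and $\tilde u_k=[A_k\tilde u_{k-1}+B_k\tilde s_k]$. Then $\|\tilde u_k-(1-N\eta)u_k\|\le k\eta$. Thus $\tilde u_k,\tilde s_k\in\mathcal G$. The pair $(\tilde u_{k-1},\tilde s_k)$ is within $N\eta$ of $(1-N\eta)Z_k$, and so it lies in $Z_k$. The $\tilde u_k$ therefore form a path, and $\|\tilde u_k-u_k\|\le N\eta(\nu+1)$ gives the bound on the outputs. □

Write $a\prec a'$ if a subpath leads from node $a$ in layer $i$ to node $a'$ in layer $j>i$. The *window* of this pair is $I=\{i+1,\dots,j\}$, and $y_I$ denotes the restriction of $y$ to it. Let $Y(a,a')$ be the set of outputs on $I$ of all such subpaths. If the window is a single step, this set has one element.

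A *skeleton* $q$ is a chain $a_0\prec a_1\prec\dots$ from the source to the sink. Its inner nodes are called cuts, and $|q|$ is their number. Subpaths can be spliced at the cuts, so

$$\prod_jY(a_{j-1},a_j)\subset\tilde Y \tag{5}$$

Together with Lemma 1(a), this says that the minimax errors of the windows add up to a lower bound for the whole problem. Lower bounds from product subsets go back to Assouad's lemma and to the hyperrectangles of [8]. We shall see that here they can be matched by an algorithm.

Suppose that a vector $\mu(a,a')$ is given on the window of each pair $a\prec a'$. Let $\mu_q$ be the concatenation of these vectors along $q$. Put $\Lambda=\log(V/\theta^3)$, so that $1\le\Lambda=O(n\log T)$. We select a skeleton by solving

$$\text{minimize}\quad\|z-\mu_q\|^2+\lambda\Lambda|q|\quad\text{w.r.t. }q \tag{6}$$

As in [3], this is a shortest path problem, and it takes $T^{O(n)}$ operations. The next lemma is a standard model selection bound [4]. We include its short proof.

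**Lemma 4** *Let the vectors $\mu(a,a')$ be fixed, and let $z=\tilde y+\sigma\xi$, $0<t<1/2$ and $\lambda=2\sigma^2/t$. If $\hat q$ solves (6), then for every skeleton $q$,*

$$(1-2t)\,\mathbf E\|\mu_{\hat q}-\tilde y\|^2\le(1+2t)\|\mu_q-\tilde y\|^2+\lambda(\Lambda|q|+\theta^3)$$

**Proof:** For each skeleton $q'$, put $d=\mu_{q'}-\mu_q$ and

$$X_{q'}=2\sigma\,\xi^{\mathrm T}d-t\|d\|^2-\lambda\Lambda|q'|$$

Then $\mathbf E\exp(X_{q'}/\lambda)=e^{-\Lambda|q'|}$. A skeleton is determined by its set of cuts, so Jensen's inequality gives

$$\mathbf E\max_{q'}X_{q'}\le\lambda V\log(1+e^{-\Lambda})\le\lambda\theta^3$$

The optimality of $\hat q$ gives

$$\|\mu_{\hat q}-\tilde y\|^2\le\|\mu_q-\tilde y\|^2+\lambda\Lambda|q|+t\|\mu_{\hat q}-\mu_q\|^2+X_{\hat q}$$

Now use $\|\mu_{\hat q}-\mu_q\|^2\le2\|\mu_{\hat q}-\tilde y\|^2+2\|\mu_q-\tilde y\|^2$ and take expectations. □

## 5 The Polynomial Time Algorithm

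The first algorithm is also the starting step of the second. Its inputs are the model, the center $c$, the bound $D$, the tolerance $\varepsilon$, the measurements $z$, and their noise level $\sigma\ge1$.

**Algorithm 5** *Polynomial Time Smoother*

1. Compute the coordinates of Lemma 2 and build the trellis.
2. For each pair $a\prec a'$, let $\mu(a,a')$ be any element of $Y(a,a')$, chosen without using $z$.
3. Solve (6) with $\lambda=8\sigma^2$ and return $\mu_{\hat q}$.

Call a window $\{i+1,\dots,j\}\subset\{1,\dots,N\}$ *free* at $w\in W$ if there is a $w'\in W$ such that

- $w'$ agrees with $w$ outside the window and leads to the same state $x_j$, and
- the outputs of $w$ and $w'$ are at distance at least one.

Let $J$ be the largest number of disjoint windows that are free at a common $w$.

The analysis uses a similar count in the trellis. Given a path, let $a_0$ be the source. Let $a_j$ be the first node of the path after $a_{j-1}$ for which $Y(a_{j-1},a_j)$ has diameter greater than $4$. Stop when there is no such node. We call the resulting windows *wide*.

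**Lemma 6** *Suppose that a path with output $\tilde y$ has $p$ wide windows, and let $\mu$ denote Algorithm 5.*

*(a) $\operatorname{Risk}_\sigma(\mu,\tilde y)\le80\,\sigma^2\Lambda(p+1)$.*

*(b) If $y\in Y$, $\|y-\tilde y\|\le\delta$ and $r^2\ge32[M(y,r)+1]$, then $p\le7[M(y,r)+1]$.*

*(c) $p<(n+1)(J+1)$.*

*(See proof in Appendix.)*

**Theorem 7** *Make the assumptions of Section 2. With $\varepsilon=\sigma=1$, Algorithm 5 uses $T^{O(n)}$ operations. For every $y\in Y$ and every $r$ with $r^2\ge32[M(y,r)+1]$, including $r=\infty$, it satisfies*

$$\operatorname{Risk}(\mu,y)\le O(n\log T)\,[M(y,r)+1]$$

*In addition,*

$$J/7\ \le\ M(Y)\ \le\ O(n^2\log T)\,(J+1) \tag{7}$$

**Proof:** The operation count was established in Section 4. Choose $\tilde y$ by Lemma 3. By (5), the algorithm takes values in $\tilde Y\subset\Omega$. Lemma 1(c) then shows that its risks at $y$ and $\tilde y$ differ by at most $\theta$. Both upper bounds now follow from Lemma 6.

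Alterations in disjoint free windows can be made simultaneously, because each leaves the states outside its window unchanged. By convexity, each can be scaled to change the output by exactly one. Thus $Y$ contains a product of $J$ two point sets of diameter one, and Lemma 1(a) gives the lower bound. □

## 6 The Window Sub-problem

Algorithm 5 loses a logarithmic factor because it pays for a cut each time the trajectory gains one unit of freedom. To remove this loss we use longer windows, so that cuts are rare, and we solve the minimax problem in each window.

Fix a pair $a\prec a'$ with window $I$, a preliminary estimate $\bar y$, and a number $\Delta\ge1$. Put $\rho^2=\Delta+1$ and

$$A=Y(a,a')\cap\mathbf B(\bar y_I,\sqrt\Delta)\ ,\qquad A^+=Y(a,a')\cap\mathbf B(\bar y_I,\rho) \tag{8}$$

In this section we translate the outputs so that $\bar y_I=0$. For a prior $\pi$ with support $F\subset A^+$, let $b(\pi)$ be its Bayes risk at noise level $\sigma$. Its posterior mean is

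$$\mu_\pi(z)=\frac{\sum_{f\in F}f\,\pi_f\exp[(z^{\mathrm T}f-\|f\|^2/2)/\sigma^2]}{\sum_{f\in F}\pi_f\exp[(z^{\mathrm T}f-\|f\|^2/2)/\sigma^2]} \tag{9}$$

The set $A$ may have exponentially many well separated points, so we cannot afford to cover it by small balls. However, the risk of $\mu_\pi$ at $y$ depends only on $\|y\|$ and on the products $y^{\mathrm T}f$ for $f\in F$. A much shorter list reproduces these quantities.

**Lemma 8** *Let $F\subset A^+$, $0<\beta\le1$ and $h=\lceil\log_2(N+1)\rceil$. In $T^{O(n)}(2|F|+2)^{O(\rho^4h^2/\beta^2)}$ operations one can compute a list $\mathcal L\subset A^+$ with the following property. For every $y\in A$ there is a $y'\in\mathcal L$ such that*

$$\big|\,\|y\|^2-\|y'\|^2\big|\le\beta\quad\text{and}\quad|(y-y')^{\mathrm T}f|\le\beta\ \text{ for all }f\in F \tag{10}$$

*(See proof in Appendix.)*

The next algorithm builds a nearly least favorable prior by adding points of high risk, in the spirit of [13] and of the conditional gradient method [10]. Its inputs are $a,a',\bar y,\Delta$, a noise level $\sigma\ge1$, and data $z_I$. It uses the parameters

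$$\tau=\frac\theta7\ ,\qquad\beta=\frac{\tau}{19\rho^2}\ ,\qquad\gamma=\frac{\tau}{16\rho^2e^{4\rho^2}}$$

**Algorithm 9** *Window Smoother*

1. Compute the list of Lemma 8 for $F=\emptyset$. If it is empty, return $0$. Otherwise let $\pi$ be the unit mass at one of its elements.
2. Let $F$ be the support of $\pi$, and compute the corresponding list $\mathcal L$.
3. Estimate $\operatorname{Risk}_\sigma(\mu_\pi,y)$ for each $y\in\mathcal L\cup F$ by simulation. Average these estimates with respect to $\pi$ to estimate $b(\pi)$. Use enough samples that, with probability at least $1-\tau/(4\rho^2)$, every estimate in the entire run is accurate to within $\tau$.
4. Suppose that the estimate for some $y\in\mathcal L$ exceeds the estimate of $b(\pi)$ by at least $3\tau$, and that at most $2\rho^2/(\gamma\tau)$ updates have been made. Then multiply $\pi$ by $1-\gamma$, add mass $\gamma$ at $y$, and go to step 2.
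5. Return $\mu_\pi(z_I)$.

**Lemma 10** *At every $y\in A$, the risk of Algorithm 9 is at most $M_\sigma(A^+)+\theta$. The algorithm uses $T^{O(n)}\exp[(\Delta h/\theta)^{O(1)}]$ operations.*

**Proof:** Write $R(y)=\operatorname{Risk}_\sigma(\mu_\pi,y)$. If $A$ is nonempty, the algorithm does not stop in step 1. Suppose first that all estimates are accurate.

*Each update increases the Bayes risk.* The chosen $y$ has $R(y)\ge b(\pi)+\tau$. Let $p_y$ be the density of $y+\sigma\xi$, and let $p_\pi=\sum_f\pi_fp_f$. By convexity of the reciprocal,

$$\int\frac{p_y^2}{p_\pi}\le\sum_f\pi_f\int\frac{p_y^2}{p_f}=\sum_f\pi_fe^{\|y-f\|^2/\sigma^2}\le e^{4\rho^2}$$

Write the posterior mean for the updated prior $\pi'$ as $\mu_\pi+d$, and put $\zeta^2=\int\|d\|^2p_\pi$. The average risk of this estimator under $\pi$ is $b(\pi)+\zeta^2$. Since $\|\mu_\pi-y\|\le2\rho$, the Cauchy-Schwarz inequality shows that its risk at $y$ is at least $R(y)-4\rho e^{2\rho^2}\zeta$. Using $\gamma\le1/2$, we obtain

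$$b(\pi')-b(\pi)\ \ge\ \gamma\tau+\frac{\zeta^2}2-4\gamma\rho e^{2\rho^2}\zeta\ \ge\ \gamma\tau-8\gamma^2\rho^2e^{4\rho^2}\ =\ \frac{\gamma\tau}2$$

We always have $0\le b(\pi)\le\rho^2$, so the limit on updates in step 4 is never the reason for stopping. At termination, therefore, $R(y')\le b(\pi)+5\tau$ for all $y'\in\mathcal L$.

*The list controls the risk on $A$.* Let $y\in A$ and $y'\in\mathcal L$ satisfy (10). Put $\mu=\mu_\pi(y+\sigma\xi)$ and $\mu'=\mu_\pi(y'+\sigma\xi)$. The exponents in (9) differ by at most $\beta$, so

$$\|\mu-\mu'\|\le(e^{2\beta}-1)\rho\le4\beta\rho$$

Since $\mu$ lies in the convex hull of $F$, (10) gives

$$\|\mu-y\|^2\le\|\mu-y'\|^2+3\beta\le\|\mu'-y'\|^2+16\beta\rho^2+3\beta$$

Hence $R(y)\le R(y')+\tau\le b(\pi)+6\tau\le M_\sigma(A^+)+6\tau$.

The loss never exceeds $4\rho^2$, so inaccurate estimates add at most $\tau$ to the risk. This proves the risk bound. The limit on updates gives $\log|F|=O(\Delta+\log(1/\theta))$. The operation count now follows from Lemma 8 and Hoeffding's inequality. □

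## 7 The Minimax Algorithm

The inputs to the main algorithm are the model, the center $c$, the bound $D$, the tolerance $\varepsilon$, and the measurements $z$ in (1). It uses

$$\sigma_1^2=\sigma_3^2=\frac1\theta\ ,\qquad\sigma_2^2=\frac1{1-2\theta}\ ,\qquad\Delta=\frac{640\,\Lambda^2}{\theta^4}$$

The first step is the familiar splitting of a Gaussian observation; e.g., [17]. Almost all of the information goes to the second copy.

**Algorithm 11** *Nearly Minimax Smoother*

1. Choose an orthogonal $3\times3$ matrix $U$ with $U_{i1}=1/\sigma_i$. Draw independent standard Gaussian vectors $\xi',\xi''$. For $i=1,2,3$, set $z^i=z+\sigma_i(U_{i2}\xi'+U_{i3}\xi'')$.
2. Apply Algorithm 5 to $z^1$ with noise level $\sigma_1$. Call the result $\bar y$.
3. Define $\mu(a,a')$ for each pair $a\prec a'$ as follows. If its window $I$ is a single step, take the only element of $Y(a,a')$. Otherwise apply Algorithm 9 to $z^2_I$ with center $\bar y$, parameter $\Delta$ and noise level $\sigma_2$.
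4. Solve (6) with data $z^3$ and $\lambda=2/\theta^2$.
5. Return the projection of $\mu_{\hat q}$ onto the ball $\Omega$.

**Theorem 12** *Consider the affine model (1) with affine or convex quadratic constraints (2). Suppose that $W$ is bounded and strictly feasible, and let $0<\varepsilon\le1$. Given the center $c$, Algorithm 11 uses $\exp[(n\varepsilon^{-1}\log T)^{O(1)}]$ operations, and its estimate $\mu$ satisfies*

$$\sup_{y\in Y}\operatorname{Risk}(\mu,y)\le(1+\varepsilon)M(Y)+\varepsilon$$

*More generally, let $\kappa=16\Delta/\theta=O(\varepsilon^{-5}n^2\log^2T)$. If $y\in Y$ and $r^2\ge\kappa[M(y,r)+1]$, then*

$$\operatorname{Risk}(\mu,y)\le(1+\varepsilon)M(y,r)+\varepsilon$$

**Proof:** There are at most $V^2$ pairs in step 3, so the operation count follows from Lemma 10. The first risk bound is the case $r=\infty$ of the second.

Write $M=M(y,r)$. Choose a path whose output $\tilde y$ is within $\delta$ of $y$. By Lemma 1(c), we may assume $z=\tilde y+\xi$ at the cost of adding $\theta$ to the final bound. Since $U$ is orthogonal, the vectors $z^i$ are then independent, with $z^i\sim\mathbf N(\tilde y,\sigma_i^2I)$.

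*The preliminary estimate.* Put $X=\|\bar y-\tilde y\|^2/\Delta$. Since $\kappa\ge32$, parts (a) and (b) of Lemma 6 give

$$\mathbf EX\le\frac{640\,\sigma_1^2\Lambda(M+1)}{\Delta}=\frac{\theta^3(M+1)}{\Lambda} \tag{11}$$

*A comparison skeleton.* Condition on $z^1$. Follow the chosen path, and close a window as soon as the squared distance between $\bar y$ and $\tilde y$ on it exceeds $\Delta$. This happens at most $X$ times. Let $q$ have a cut at each closing node and at its predecessor, omitting the source and the sink.

Then $|q|\le2X$, and at most $X+1$ windows of $q$ have more than one step. On each of those windows, $\tilde y_I$ belongs to the set $A$ in (8).

Let $P$ be the product of the sets $A^+$ for those windows and of the one point sets for the other windows. By (5), $P\subset\tilde Y$. Since $(\sqrt\Delta+\rho)^2\le6\Delta$, every point of $P$ is within $\sqrt{6\Delta(X+1)}$ of $\tilde y$. By Lemma 3, it is therefore within $\delta$ of a point of $Y\cap\mathbf B(y,r')$, where $r'^2=8\Delta(X+1)$. Lemma 10 and the three parts of Lemma 1 now give

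$$\begin{aligned}\mathbf E\big[\|\mu_q-\tilde y\|^2\ \big|\ z^1\big]&\le M_{\sigma_2}(P)+\theta(X+1)\\&\le\sigma_2^2\left(1+\frac{8\Delta(X+1)}{r^2}\right)M+\theta+\theta(X+1)\end{aligned}$$

By (11), $\mathbf EX\le M+1$. Hence $8\Delta(\mathbf EX+1)\le16\Delta(M+1)\le\theta r^2$, and

$$\mathbf E\|\mu_q-\tilde y\|^2\le\frac{1+\theta}{1-2\theta}\,M+\theta M+3\theta \tag{12}$$

*The selected skeleton.* Apply Lemma 4 with $t=\theta$, conditionally on $z^1$, $z^2$ and the simulations in step 3. Taking expectations and using (11), we obtain

$$(1-2\theta)\,\mathbf E\|\mu_{\hat q}-\tilde y\|^2\le(1+2\theta)\,\mathbf E\|\mu_q-\tilde y\|^2+4\theta(M+1)+2\theta$$

Substituting (12) and using $\theta\le1/20$ gives

$$\mathbf E\|\mu_{\hat q}-\tilde y\|^2\le(1+15\theta)M+11\theta$$

The projection in step 5 does not increase the distance to $\tilde y$. After adding $\theta$ for the passage from $\tilde y$ to $y$, the bound is at most $(1+\varepsilon)M+\varepsilon$. □

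**Remark 13** *A feasible state sequence is obtained by projecting the result of either algorithm onto $Y$. This is a constrained least squares problem with the stagewise structure exploited in [2]. Since $Y$ is convex, the projection cannot increase the error.*

## 8 Smoothing Spline Example

In the spline example of [2, Section 8], the state consists of the derivative and the value of a function. Both are bounded by one in absolute value, and the value is measured with a fixed noise variance. Replace the Gaussian law of the disturbances by a positive bound on their energy. This gives a model (1)-(2) with $n=3$, $\ell=6$, and $D$ of order $\sqrt N$. The entries of $Q_k^{-1}$ grow as fast as $N^3$, but they do not enter the bounds of Theorem 12.

Take $\varepsilon=1/\log N$. For large $N$, Lemma 1(a) gives $M(Y)\ge1/7$. Theorem 12 then yields a smoother with $\exp[(\log N)^{O(1)}]$ operations for which

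$$\frac{\sup_{y\in Y}\operatorname{Risk}(\mu,y)}{M(Y)}\longrightarrow1\quad\text{as}\quad N\to\infty$$

The same conclusion holds for bounded monotone sequences and for bounded convex sequences, at arbitrary sampling times. The minimax constant does not have to be known.

To illustrate (7), consider nondecreasing sequences in $[0,1]$ with unit noise. A free window of length $L_j$, over which the sequence rises by $d_j$, must satisfy $L_jd_j^2\ge1$. Hölder's inequality gives

$$J\le\sum_j(L_jd_j^2)^{1/3}\le\Big(\sum_jL_j\Big)^{1/3}\Big(\sum_jd_j\Big)^{2/3}\le N^{1/3}$$

Thus (7) recovers the classical upper bound for this class, up to the logarithmic factor.

## 9 Likelihood Maximization Example

The following model is a state space version of Chatterjee's counterexample [5]. Let $n=m=2$ and $\alpha=N^{1/4}$. Set $x_1=w_1$, and $x_k=(x_{1,k-1},w_{2,k})^{\mathrm T}$ for $k\ge2$. The first state component is then a constant, which we call $t$. The measurement functions and constraints are

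$$h_k(x_k)=(t/\sqrt N,\ x_{2,k})^{\mathrm T}\ ,\qquad t\le\alpha\ ,\qquad|x_{2,k}|\le\frac{t}{\alpha\sqrt N}$$

The unused components of $w$ are restricted to $[-1,1]$.

Estimating $t$ by $N^{-1/2}\sum_kz_{1,k}$ and each $x_{2,k}$ by zero shows that $M(Y)\le2$. Algorithm 11 therefore has error at most $2+3\varepsilon$, and Algorithm 5 has error $O(\log N)$.

Now minimize $\|z-y\|^2+\lambda\|w\|^2$ over $W$, for any $0\le\lambda\le1$. The choice $\lambda=0$ maximizes the measurement likelihood. The choice $\lambda=1$ adds a standard Gaussian law for $w$, as in the objective of [2]. Suppose that the true trajectory is zero, and put

$$S=\frac1{\sqrt N}\sum_kv_{1,k}+\frac1{\alpha\sqrt N}\sum_k|v_{2,k}|$$

Consider half the decrease of the objective from its value at $w=0$. For a given $t$, its largest value lies between $tS-2t^2$ and $tS$. If $S\ge\alpha/2$, comparison with $t=\alpha/8$ shows that the optimal $t$ is at least $\alpha/16$.

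The variable $S$ has mean $\alpha\sqrt{2/\pi}$ and variance at most $2$. For $N\ge2500$, Chebyshev's inequality gives $S\ge\alpha/2$ with probability at least $1/2$. The error of the likelihood maximizer is then at least $\sqrt N/512$.

## 10 Conclusions

For affine models with bounded, strictly feasible convex quadratic constraints, the minimax output error can be attained to within a factor $1+\varepsilon$ and an additive $\varepsilon$. No symmetry, stability or observability is needed. Two facts make this possible. The barrier Hessian supplies coordinates in which any such model can be discretized. Fixing the state at a few time points then splits the problem into independent windows, and the statistical cost of selecting those states is negligible.

Our results concern accuracy and complexity, and we do not propose the algorithms as practical replacements for the method of [2]. Their cost grows at least exponentially with $n$. For fixed $n$, the bound for the factor $1+\varepsilon$ is quasi-polynomial, and we do not know whether it can be made polynomial. Nonlinear models, and errors in unmeasured state components, are not covered.

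## Appendix

**Proof of Lemma 6:** (a) Let $q$ have a cut at the end of each wide window and at the preceding node, omitting the sink. Then $|q|\le2p$. Each window of $q$ is either a single step, or one of at most $p+1$ windows whose set of outputs has diameter at most $4$. Thus $\|\mu_q-\tilde y\|^2\le16(p+1)$. Lemma 4 with $t=1/4$ bounds the risk by

$$48(p+1)+16\sigma^2(2p\Lambda+\theta^3)\le80\,\sigma^2\Lambda(p+1)$$

(b) In the $j$-th wide window, some subpath has an output that differs from that of the given path by a vector $d_j$ of norm greater than $2$. Extend $d_j$ by zero outside its window. Let $p'=\min(p,\lfloor r^2/4\rfloor)$, and let $P$ be the set of points

$$\tilde y+\sum_{j\le p'}t_j\,d_j/\|d_j\|\ ,\qquad t\in\{0,1\}^{p'}$$

By (5), $P$ lies in the convex hull of $\tilde Y$. Since $Y$ is convex, Lemma 3 places each point of $P$ within $\delta$ of a point of $Y$. That point of $Y$ is within $r/2+2\delta\le r$ of $y$. Parts (a) and (c) of Lemma 1 give

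$$p'/7\le M(P)\le M(y,r)+1$$

On the other hand, $\lfloor r^2/4\rfloor>7[M(y,r)+1]$ by the hypothesis on $r$. Hence $p'=p$, and (b) follows.

(c) In each wide window, choose two subpaths whose outputs are more than $4$ apart. Each $t\in\{-1,1\}^p$ then selects a path, with labels $\tilde s(t)$ and output $\tilde y(t)$. Both are affine in $t$, and $t_j$ affects them only in the $j$-th wide window. Extend them affinely to $[-1,1]^p$. By Lemma 3 and convexity, $s(t)=\tilde s(t)/(1+N\eta)$ is feasible throughout this cube, and its output is within $\delta$ of $\tilde y(t)$.

Take $n+1$ consecutive wide windows, and let $k\le N$ be the last time index that they contain. Requiring $s(t)$ and $s(0)$ to produce the same $u_k$ in (4) imposes $n$ homogeneous linear equations on $t$. These have a solution that is supported on the chosen windows and satisfies $\max_j|t_j|=1$.

By Lemma 2(a), the two disturbance sequences agree outside the union of the chosen windows and give the same $x_k$. Their outputs differ by at least $2-2\delta\ge1$. The union is therefore free at the point of $W$ that corresponds to $s(0)$. Using disjoint groups of wide windows, we obtain $J\ge\lfloor p/(n+1)\rfloor$, which proves (c). □

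**Proof of Lemma 8:** For a vector $y$ on a sub-window $K$ of $I$, put

$$\omega(y)=\|y\|^2+\frac{|K|}{N+1}$$

This quantity is additive under concatenation. Say that $y'$ *represents $y$ with error $\alpha$* if

$$|\omega(y')-\omega(y)|\le\alpha\,\omega(y)\quad\text{and}\quad|(y-y')^{\mathrm T}f_K|\le\alpha\sqrt{\omega(y)}\,\|f_K\|\ \text{ for all }f\in F$$

We use two properties of this relation.

1. If both halves of a vector are represented with error $\alpha$, then so is the whole vector. This follows from the Cauchy-Schwarz inequality.
2. If $y'$ represents $y$ with error $\alpha$, and $y''$ represents $y'$ with error $\alpha'$, then $y''$ represents $y$ with error $(1+\alpha)(1+\alpha')-1$.

Put $\alpha=\beta/\rho^2$ and $\alpha'=\alpha/(2h)$, so that $(1+\alpha')^h\le1+\alpha$.

We assign a *signature* to each $y$ on $K$ with $\|y\|\le\rho$. The construction is the perceptron argument used for covering numbers in [25], which goes back to mistake bounds such as those in [15].

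Let $\bar\omega$ be the least integer power of $1+\alpha'$ that is at least $\omega(y)$. Let $t=\alpha'/4$, and start from the residual $d=y/\sqrt{\bar\omega}$. As long as one of the unit vectors $e=\pm f_K/\|f_K\|$ with $f_K\ne0$ satisfies $d^{\mathrm T}e>t$, replace $d$ by $d-te$. Each replacement lowers $\|d\|^2$ by more than $t^2$, so there are at most $1/t^2$ of them. The signature consists of $\bar\omega$ and the sequence of vectors $e$ that were used.

If $y$ and $y'$ have the same signature, then $\omega(y)$ and $\omega(y')$ are within a factor $1+\alpha'$ of each other, and

$$|(y-y')^{\mathrm T}f_K|\le2t\sqrt{\bar\omega}\,\|f_K\|\le\alpha'\sqrt{\omega(y)}\,\|f_K\|$$

Thus $y'$ represents $y$ with error $\alpha'$. Since $1/(N+1)\le\omega(y)\le\rho^2+1$, the number of signatures is at most

$$O\big(\log[(N+1)(\rho^2+1)]/\alpha'\big)\,(2|F|+1)^{16/\alpha'^2}$$

Now halve $I$ recursively down to single steps, which takes at most $h$ levels. For each sub-window and each pair of end nodes, we build a list of outputs of subpaths. For a single step, the list contains the unique output, provided that the edge exists and the output has norm at most $\rho$. For a longer sub-window, concatenate the lists of its two halves through every middle node. Discard the vectors of norm greater than $\rho$, and then keep one vector for each signature.

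Fix a subpath with output $y\in A$. We claim that its restriction to a sub-window of height $i$ is represented, with error $(1+\alpha')^i-1\le\alpha$, in the list for its own end nodes. This follows by induction from the two properties above, provided that the concatenated representative is not discarded. It is not, because its squared norm is at most $\Delta+\alpha(\Delta+1)\le\rho^2$.

Let $\mathcal L$ be the list for $I$ with end nodes $a,a'$. Then $\mathcal L\subset A^+$. Since $\omega(y)\le\rho^2$ and $\|f\|\le\rho$, representation with error $\alpha$ implies (10). Each list is formed from at most $V$ products of two earlier lists, and there are $O(NV^2)$ lists. This gives the operation count. □

## References

[1] Aravkin, A.Y., J.V. Burke, L. Ljung, A. Lozano, G. Pillonetto, Generalized Kalman smoothing: modeling and algorithms, *Automatica*, 86: 63-86, 2017.

[2] Bell, B.M., J.V. Burke, G. Pillonetto, An inequality constrained nonlinear Kalman-Bucy smoother by interior point likelihood maximization, *Automatica*, 45(1): 25-33, 2009.

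[3] Bellman, R., On the approximation of curves by line segments using dynamic programming, *Communications of the ACM*, 4(6): 284, 1961.

[4] Birgé, L., P. Massart, Gaussian model selection, *Journal of the European Mathematical Society*, 3: 203-268, 2001.

[5] Chatterjee, S., A new perspective on least squares under convex constraint, *Annals of Statistics*, 42(6): 2340-2381, 2014.

[6] Dewilde, P., A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.

[7] Donoho, D.L., I.M. Johnstone, Minimax risk over $\ell_p$-balls for $\ell_q$-error, *Probability Theory and Related Fields*, 99: 277-303, 1994.

[8] Donoho, D.L., R.C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Annals of Statistics*, 18(3): 1416-1437, 1990.

[9] Ferguson, T.S., *Mathematical Statistics: A Decision Theoretic Approach*, Academic Press, 1967.

[10] Frank, M., P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly*, 3: 95-110, 1956.

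[11] Javanmard, A., L. Zhang, The minimax risk of truncated series estimators for symmetric convex polytopes, *IEEE International Symposium on Information Theory*, 2012.

[12] Juditsky, A., A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, arXiv:1602.01355, 2016.

[13] Kempthorne, P.J., Numerical specification of discrete least favorable prior distributions, *SIAM Journal on Scientific and Statistical Computing*, 8(2): 171-184, 1987.

[14] Larson, R.E., J. Peschon, A dynamic programming approach to trajectory estimation, *IEEE Transactions on Automatic Control*, 11(3): 537-540, 1966.

[15] Minsky, M., S. Papert, *Perceptrons*, MIT Press, 1969.

[16] Montiel Olea, J.L., E. Zubova, Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent, arXiv:2607.05350, 2026.

[17] Nemirovski, A., Topics in non-parametric statistics, in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Springer, 2000.

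[18] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] Neykov, M., On the minimax rate of the Gaussian sequence model under bounded convex constraints, arXiv:2201.07329, 2022.

[20] Neykov, M., Polynomial-time near-optimal estimation over certain type-2 convex bodies, arXiv:2512.22714, 2025.

[21] Neykov, M., Fast near-optimal estimation over symmetric norm balls, arXiv:2606.01554, 2026.

[22] Pinsker, M.S., Optimal filtering of square-integrable signals in Gaussian noise, *Problems of Information Transmission*, 16(2): 120-133, 1980.

[23] Rao, C.V., J.B. Rawlings, J.H. Lee, Constrained linear state estimation: a moving horizon approach, *Automatica*, 37(10): 1619-1628, 2001.

[24] Zhang, L., Nearly optimal minimax estimator for high-dimensional sparse linear regression, *Annals of Statistics*, 41(4): 2149-2175, 2013.

[25] Zhang, T., Covering number bounds of certain regularized linear function classes, *Journal of Machine Learning Research*, 2: 527-550, 2002.
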